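# Coded Matrix Computations for D2D-Enabled Federated Learning with Equivocating Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In device-to-device (D2D) coded federated learning, data-owning clients share their submatrices with trusted neighbors, and $s$ additional passive clients provide resilience to $s$ stragglers. Since the clients encode the data themselves, a malicious client can equivocate, that is, give different data to different neighbors. We determine how many passive clients a linear scheme needs to recover all honest results despite $b$ such clients and $s$ stragglers. With $d$ trusted neighbors per client and sufficiently many data owners, the task is impossible for $d<s+2b$. For larger $d$, the minimum is exactly $s+\lceil 2bd/(d-s-2b+1)\rceil$, until every owner trusts every client, when it drops to $s+2b$. Our construction also has minimum encoding weight. Schemes that combine whole submatrices need $s+2b(s+2b)$ passive clients, however many neighbors are trusted.

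## 1. Introduction

In linearized federated learning (FL), training reduces to products $\mathbf A^T\mathbf x$, where the block-columns of $\mathbf A$ belong to different clients [1, 2]. Coding protects such products against slow or failed clients, called stragglers [3, 4]. Das, Ramamoorthy, Love and Brinton [1] showed how to build the code without giving the server any data. Each of $k$ active clients passes its block to about $s$ trusted neighbors, and $s$ passive clients supply the redundancy for $s$ stragglers. They later found the minimum encoding weight of straggler-optimal codes [5].

These guarantees assume that all copies of a block agree. Consider three clients that compute $\mathbf A_0^T\mathbf x$, $\mathbf A_1^T\mathbf x$ and $(\mathbf A_0+\mathbf A_1)^T\mathbf x$. Suppose the first sends a false $\mathbf A_0$ to the third, and the second straggles. The server then decodes a wrong result for the honest second client. With a trusted encoder, $s+2b$ redundant workers handle $s$ stragglers and $b$ malicious workers [6]. In the D2D setting, however, one malicious client also corrupts all its neighbors' results. We ask how many passive clients this costs.

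The closest work is by Abadi Khooshemehr and Maddah-Ali [7], who introduced equivocating sources in distributed encoding. If each malicious source uses at most $v$ versions of its data, the recovery threshold of length-$n$ linear maximum distance separable (MDS) encodings is $\min\{n,\,k+2b(v-1)\}$. Thus no straggler is tolerated when $v$ is unrestricted. Their later work on polynomial computation [8] also bounds $v$. Malicious sources can be detected cryptographically [9], and the communication cost of decentralized encoding with honest clients is studied in [10].

In this work, we place no bound on the number of versions and use sparse codes that are not MDS. For $s,b\ge1$, $h=s+2b$, and $k$ at least a fixed polynomial in $h$, we show that the minimum number of passive clients is

$$
r^*(d)=\begin{cases}\infty, & d<h,\\[2pt] s+\left\lceil \dfrac{2bd}{d-h+1}\right\rceil, & h\le d\le k+h-2,\\[6pt] s+2b, & d\ge k+h-1.\end{cases}\tag{1}
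$$

In particular, unrestricted equivocation has a cost independent of $k$. This cost is quadratic in $b$ at the smallest feasible degree, and doubling the degree reduces it to at most $s+4b$. We also show that this reduction requires splitting the blocks.

## 2. Network and Adversary Architecture

Throughout, $s,b\ge 1$, $m=2b$, $h=s+m$ and $k>h$. There are $n=k+r$ clients. Each of the $k$ active clients $j$ owns a block-column $\mathbf A_j$, all of equal size, and the $r$ passive clients own no data.

A *linear scheme* splits each $\mathbf A_j$ into $\ell$ equal block-columns $\mathbf A_{j,0},\dots,\mathbf A_{j,\ell-1}$, for some $\ell\ge1$. It specifies matrices $G_{ij}\in\mathbb R^{\ell\times\ell}$, and client $i$ forms

$$
\tilde{\mathbf A}_{i,t}=\sum_{j\text{ active}}\ \sum_{u=0}^{\ell-1}G_{ij}[t,u]\,\mathbf A_{j,u},\qquad 0\le t<\ell .
$$

It returns the products $\tilde{\mathbf A}_{i,t}^T\mathbf x$, so it performs a $1/k$ fraction of the job. Data moves only from its owner to a trusted neighbor: $j$ sends $i\ne j$ the $\operatorname{rank}G_{ij}$ combinations that $i$ needs.

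The scheme has *trust degree* at most $d$ if every client sends to at most $d$ clients and receives from at most $d$ clients. Its *weight* is the largest number of nonzero entries in a row of $G=(G_{ij})$. We write $N_j$ for the set consisting of $j$ and the clients to which it sends, and $N_B=\bigcup_{j\in B}N_j$.

An unknown set of at most $b$ clients, active or passive, is malicious. They know all the data, send arbitrary D2D messages and return arbitrary results. The scheme is *$(s,b)$-resilient* if, from the results of any $n-s$ clients, the server outputs $\mathbf A_j^T\mathbf x$ correctly for every honest active client $j$, including the stragglers. Its outputs for malicious clients are unconstrained. Let $r^*(d)$ be the least $r$ for which such a scheme of trust degree at most $d$ exists.

Fix $\mathbf x\ne0$. The coordinates of the vectors $\mathbf A_{j,u}^T\mathbf x$ are coded separately, so we treat each vector as a scalar and collect those of client $j$ in $z_j\in\mathbb R^\ell$. For sets $B,S$ of clients, define

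$$
E(B,S)=\bigoplus_i E_i,\qquad E_i=\begin{cases}\mathbb R^\ell,& i\in B\cup S,\\ \sum_{j\in B\text{ active}}\operatorname{Im}G_{ij},&\text{otherwise.}\end{cases}
$$

If $B$ is malicious and $S$ straggles, the possible received words are exactly $Gz+E(B,S)$, where missing results are filled in arbitrarily.

**Lemma 1.** A scheme is $(s,b)$-resilient if and only if, for all $|B|\le m$ and $|S|\le s$,

$$
Gz\in E(B,S)\ \Longrightarrow\ z_j=0\text{ for every active }j\notin B. \tag{2}
$$

*Proof.* Note that $E(B_1,S)+E(B_2,S)=E(B_1\cup B_2,S)$.

Assume (2). Given the received word $y$, the server tries to solve $y-Gz'\in E(B',S)$ for each $|B'|\le b$. For each $j$, it outputs $z'_j$ from a solution with $j\notin B'$. If $j$ is honest, the true pair $(z,B)$ is one such solution. Any other satisfies $G(z'-z)\in E(B\cup B',S)$, so $z'_j=z_j$.

Conversely, suppose that (2) fails for $z$ and $j$. Split $B$ into sets $B_1,B_2$ of size at most $b$, and write $Gz=e_1-e_2$ with $e_a\in E(B_a,S)$. Data $0$ with error $e_1$ and data $z$ with error $e_2$ give the same received word. Client $j$ is honest in both cases, but its results differ. ∎

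For $\ell=1$, condition (2) forces the sets $N_j$ to form a cover-free family [11]. In general, if $B$ consists of $m$ active clients, (2) shows that the other $(k-m)\ell$ columns of $G$ are independent modulo $E(B,S)$. Hence

$$
\dim E(B,S)\le (r+m)\ell. \tag{3}
$$

## 3. Edge Computing with Few Trusted Neighbors

In this section, $h\le d\le d_1:=(m+1)(h-1)$. Note that $h\ge3$ and $d_1\le h(h-1)$.

The main idea is that each owner sends one small coded piece to each neighbor, who adds it to just one of its coded submatrices. A malicious owner then spoils only $d$ coded submatrices besides its own. We need a trust graph without short cycles, so that the damage cannot concentrate on a few owners. We also need expansion, so that distant passive clients can compensate for it.

**Lemma 2.** There is an absolute constant $n_0$ with the following property. For $d\ge3$ and $n\ge\max\{n_0,(2d)^{101}\}$, there are permutations $\pi_0,\dots,\pi_{d-1}$ of the $n$ clients such that the multigraph $\Gamma$ with one edge $\{j,\pi_p(j)\}$ for each pair $(j,p)$ satisfies:

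1. $\Gamma$ has girth at least $100$.
2. Every set $U$ with $|U|\le n/2$ has at least $|U|/10$ neighbors outside $U$.
3. Each of $\pi_0,\dots,\pi_{d-3}$ is a single $n$-cycle.

*Proof.* In a random 4-regular graph, with probability tending to one, at least $0.4|U|$ edges leave every set $U$ with $|U|\le n/2$ [13]. The girth is at least $100$ with probability tending to a positive constant [14]. Take a graph with both properties. It satisfies item 2. By Petersen's theorem it splits into two 2-factors, which we orient to obtain $\pi_{d-2}$ and $\pi_{d-1}$.

We add $d-2$ Hamilton cycles one at a time, using a switching argument in the style of [15]. At each step, choose the new Hamilton cycle to maximize the girth $\gamma$ of the union, and then to minimize the number of $\gamma$-cycles.

Suppose $\gamma<100$. Then some edge $vv'$ of the new Hamilton cycle lies on a $\gamma$-cycle. Since all degrees are at most $2d$, the Hamilton cycle has an edge $ww'$ whose ends are at distance at least $100$ from $v$ and $v'$. Name the ends so that $v,v',w,w'$ occur in this cyclic order. Replacing these two edges by $vw$ and $v'w'$ gives another Hamilton cycle. Any newly created cycle either has length above $100$, or consists of both new edges, a $v$–$v'$ path and a $w$–$w'$ path. In the latter case its length is at least $2\gamma$. We have destroyed a $\gamma$-cycle and created no cycle of length at most $\gamma$, a contradiction. ∎

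---

**Algorithm 1: Matrix-vector multiplication with equivocating clients**

**Input:** Blocks $\mathbf A_j$ at $k$ active clients, vector $\mathbf x$, parameters $s,b,d$.

1. Set $\ell=d-h+1$, $r=s+\lceil md/\ell\rceil$ and $M=22h^4$. Take the permutations of Lemma 2.
2. Place the passive clients at $r$ vertices that are pairwise more than $M$ steps apart along each of the cycles $\pi_0,\dots,\pi_{\ell-1}$.
3. For $0\le p<d$, active client $j$ sends to $\pi_p(j)$ a random linear combination $\mathbf C_{j,p}$ of those $\mathbf A_{j,u}$ with $u\le p<u+h$.
4. For $0\le t<\ell$, client $i$ forms $\tilde{\mathbf A}_{i,t}$ by adding the received pieces $\mathbf C_{j,p}$ with $p\equiv t\pmod\ell$. If $i$ is active, it also adds a random multiple of $\mathbf A_{i,t}$.
5. Client $i$ returns the products $\tilde{\mathbf A}_{i,t}^T\mathbf x$.

**Output:** The server decodes from the first $n-s$ clients as in Lemma 1.

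---

All coefficients are public and drawn independently from a continuous distribution. Step 2 can be done greedily, since $\ell\le d-2$, $r\le h^2$ and $r(2M\ell+1)<(2d)^{101}$.

**Theorem 1.** Let $h\le d\le d_1$ and $k\ge\max\{n_0,(2d)^{101}\}$. With probability one, Alg. 1 is $(s,b)$-resilient. It has trust degree $d$ and weight at most $h+1$, and each active client sends a total of $d/(d-h+1)$ blocks.

*Proof.* We form a bipartite graph with *columns* $(j,u)$ and *rows* $(i,t)$, where $i,j$ range over all $n$ clients and $0\le u,t<\ell$. Column $(j,u)$ is adjacent to row $(j,u)$ and to the $h$ rows

$$
(\pi_p(j),\ p\bmod \ell),\qquad u\le p<u+h .
$$

For each $t$ and each $0\le q<h$, exactly one $u$ satisfies $u+q\equiv t\pmod \ell$. The graph is therefore $(h+1)$-regular. Deleting the columns of passive clients leaves the support of $G$, which proves the weight bound. The claims on degree and traffic follow from Step 3.

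Fix $|B|\le m$ and $|S|\le s$. We say that a client in $B\cup S$ *kills* its own $\ell$ rows. An active client $w\in B$ also kills the $d$ rows $(\pi_p(w),p\bmod\ell)$. Rows that are not killed are *live*, and columns of active clients outside $B$ are *good*. Vectors in $E(B,S)$ vanish on the live rows, and so do the columns of $G$ belonging to $B$. Thus (2) holds if the submatrix of live rows and good columns has full column rank.

As in [1], it suffices to match the good columns into the live rows. A maximal minor is then a nonzero polynomial in the coefficients, so it is nonzero with probability one. By Hall's theorem, we must rule out a set $J$ of good columns whose neighborhood $\mathcal N(J)$ contains fewer than $|J|$ live rows. Suppose that $J$ is such a set.

At most $h\ell+md\le 2h^2(h-1)$ rows are killed. By regularity, the number of edges from $\mathcal N(J)$ to columns outside $J$ is

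$$
(h+1)\big(|\mathcal N(J)|-|J|\big)<2h^4. \tag{4}
$$

Call a client *full* if all its columns lie in $J$, *empty* if none of its columns is adjacent to $\mathcal N(J)$, and *mixed* otherwise. Consecutive columns of a client share a row. Hence every mixed client has a column outside $J$ that is adjacent to $\mathcal N(J)$. By (4), fewer than $2h^4$ clients are mixed.

If $i=\pi_p(j)$, then row $(i,p\bmod\ell)$ is adjacent to a column of $i$ and a column of $j$. So no edge of $\Gamma$ joins a full client to an empty one. By item 2 of Lemma 2, the smaller of these two groups has at most $20h^4$ members. Therefore at most $M$ clients are not empty, or at most $M$ clients are not full.

*Case 1: At most $M$ clients are not empty.* Let $T$ be the set of clients with a column in $J$, so $|T|\le M$. Call $(j,p)$ a *link* if $u\le p<u+h$ for some $(j,u)\in J$. It corresponds to an edge of $\Gamma$ with tail $j$ and head $\pi_p(j)$, and to the row $(\pi_p(j),p\bmod \ell)\in\mathcal N(J)$. A client with $a\ge1$ columns in $J$ has at least $a+h-1$ links.

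First suppose that $T=\{j\}$. Then $\mathcal N(J)$ consists of $|J|$ rows of $j$ and at least $|J|+h-1$ rows at distinct other clients. The girth gives $|N_j\cap N_w|\le1$ for $w\ne j$, so each such $w$ kills at most one of these rows. If $j\in S$, at most $h-1$ other clients kill rows, and at least $|J|$ rows are live. If $j\notin S$, at least $2|J|-1$ rows are live. Both contradict the choice of $J$.

Now suppose that $|T|\ge2$. We partition the links into classes. Links with the same live row form one class. Every other link is assigned to one client that kills its row, and the links assigned to the same client form one class. There are at least $|J|+|T|(h-1)$ links and at most $|J|-1+h$ classes.

Consider the bipartite multigraph between $T$ and the classes whose edges are the links. Two links in one class either have the same head, or have heads in $N_w$ for an active $w\in B$. In the second situation, the heads are joined by at most two edges with tail $w$. These edges are not links, because $w\notin T$. A cycle through $c$ vertices of $T$ thus gives a closed walk in $\Gamma$ of length at most $4c$ that never uses an edge twice in succession. Such a walk contains a cycle, so $c\ge25$.

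Contract each class into one of its neighbors. This gives a graph $H$ on $T$ with girth at least $25$ and at least

$$
|J|+|T|(h-1)-(|J|-1+h)=(|T|-1)(h-1)
$$

edges. Repeatedly delete vertices of degree at most $h-1$. The number of edges remains at least $(h-1)(\nu-1)$, where $\nu$ is the current number of vertices. A simple graph on two vertices violates this bound, since $h\ge3$. The process therefore stops at a nonempty subgraph of minimum degree at least $h$. By the girth bound, a ball of radius $12$ in this subgraph has more than $(h-1)^{12}\ge 22h^4$ vertices. This contradicts $|T|\le M$.

*Case 2: At most $M$ clients are not full.* Let $I$ be the set of live rows outside $\mathcal N(J)$, and let $I_t=\{i:(i,t)\in I\}$. No client in $I_t$ is full, so $|I_t|\le M$.

Row $(i,t)$ is adjacent to columns $(i,t)$ and $(\pi_t^{-1}(i),t)$. Split $I_t$ into maximal runs along the cycle $\pi_t$. A run of $c$ rows is adjacent to the columns with index $t$ of $c+1$ consecutive clients, and by Step 2 at most one of these clients is passive. Different runs, and different values of $t$, give disjoint sets of columns. Hence $I$ is adjacent to at least $|I|$ columns of active clients.

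These columns are good, since they are adjacent to live rows, and they lie outside $J$. If $B$ contains $a$ active clients, it follows that

$$
|J|+|I|\le(k-a)\ell .
$$

On the other hand, $r\ell\ge s\ell+md$, $d\ge\ell$ and $a\le m$. So the number of live rows is at least

$$
n\ell-h\ell-ad\ \ge\ k\ell+m(d-\ell)-ad\ \ge\ (k-a)\ell .
$$

Thus at least $|J|$ live rows lie in $\mathcal N(J)$, a contradiction.

There are finitely many pairs $(B,S)$, so (2) holds for all of them with probability one. ∎

We have not optimized the bound on $k$ in Theorem 1. The next example, which uses distinct differences as in self-orthogonal codes [16], needs no such bound.

**Example 1.** Let $s=b=1$, $\ell=1$ and $r=7$. Active client $j\in\{0,\dots,k-1\}$ sends $\mathbf A_j$ to clients $j+2$, $j+3$ and $j+7$. Every client uses a random combination of the blocks it holds. We show that this scheme is $(1,1)$-resilient.

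Put $D=\{0,2,3,7\}$ and $\sigma(X)=|X+D|-|X|$. Two translates of $D$ share at most one point, so $\sigma(X)$ is at least $3|X|$ minus the number of intersecting pairs among the translates $j+D$, $j\in X$. Thus $\sigma(X)=3$ for $|X|=1$ and $\sigma(X)\ge5$ for $|X|=2$. We claim that $\sigma(X)\ge 6$ for $|X|\ge3$, with equality only if all pairs intersect. The same count proves this for $|X|\le4$.

Suppose that $|X|\ge5$ and $\sigma(X)\le6$. Since $0,7\in D$, each residue class modulo $7$ met by $X+D$ contributes at least one to $\sigma(X)$. After a shift, $X+D$ therefore misses class $0$, and $X$ lies in classes $1,2,3,6$.

If $X$ occupies one class, then $\sigma(X)\ge11$. If it occupies two, then $X+D$ meets five classes, one of which contributes at least three, so $\sigma(X)\ge7$. Hence $X$ occupies at least three classes, and $X+D$ meets six, each contributing exactly one. Classes $4$ and $5$ of $X+D$ are single points, so $X$ has at most one point in each of classes $1,2,3$. Class $1$ of $X+D$ has at most two points, so $X$ has at most two points in class $6$. The exact contributions now force $X$ to be a translate of $\{0,2,3,4,7\}$, for which all pairs intersect. This proves the claim.

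Let $B'$ be the active part of $B$, and let $J\neq\emptyset$ be a set of good columns. Then $J$ has at least

$$
|J|+\sigma(J\cup B')-\big(\sigma(B')+3-|B'|\big)
$$

live neighbors. The last term is $3$, $5$, $6$ or $7$ when $B'$ is empty, a singleton, an intersecting pair or a non-intersecting pair, respectively. Hall's condition holds in each case.

## 4. Minimum Number of Passive Clients

We now prove matching lower bounds for every $\ell$. Part (a) below is a cut-set argument of the kind used for regenerating codes [12].

**Theorem 2.** Consider an $(s,b)$-resilient linear scheme of trust degree at most $d$.

(a) We have $d\ge h$, and every active client sends at least $d/(d-h+1)$ blocks.

(b) If $k>(m-1)(d^2+d+1)$ and $k\ge m(d+1)+s$, then $r\ge s+md/(d-h+1)$.

(c) We have $r\ge h$. If $r=h$, every active client sends to all other clients.

*Proof.* Write $\rho_{ij}=\operatorname{rank}G_{ij}$. We first observe that

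$$
\text{if $Gz$ is supported on a set $F$ of $h$ clients, then } z=0. \tag{5}
$$

Indeed, since $s\ge1$, for each active $j$ we can choose an $m$-set $B\subseteq F\setminus\{j\}$ and apply (2) with $S=F\setminus B$.

(a) Let $F$ consist of $j$ and the $h-1$ other clients with the largest $\rho_{ij}$. Applying (5) to vectors supported on $z_j$ gives $\sum_{i\notin F}\rho_{ij}\ge\ell$. Hence $d\ge h$, and this sum has at most $d-h+1$ nonzero terms. Each of the $h-1$ largest ranks is therefore at least $\ell/(d-h+1)$, and

$$
\sum_{i\ne j}\rho_{ij}\ge \frac{\ell d}{d-h+1}.
$$

(b) Each $N_j$ meets at most $d(d+1)$ other such sets. We can thus greedily choose a set $B$ of $m$ active clients whose sets $N_j$ are pairwise disjoint. Let $S$ consist of $s$ clients outside $N_B$. By (3) and part (a),

$$
(r+m)\ell\ \ge\ \dim E(B,S)\ \ge\ h\ell+\frac{m\ell d}{d-h+1}.
$$

(c) By (5), the restriction $G_K$ of $G$ to any set $K$ of $n-h$ clients is injective, so $r\ge h$. Suppose that $r=h$. Then each $G_K$ is invertible.

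Fix an active client $j\notin K$, and let $F$ be the complement of $K$. Take any $e\in\bigoplus_{i\in K}\operatorname{Im}G_{ij}$ and put $z=G_K^{-1}e$. For every $m$-set $B$ with $j\in B\subset F$, we have $Gz\in E(B,F\setminus B)$, so $z$ is supported on $B$. Since $|F|>m$, the intersection of these sets $B$ is $\{j\}$. Hence $z$ is supported on $j$, which gives $\sum_{i\in K}\rho_{ij}\le\ell$. Injectivity of $G_K$ gives equality.

This equality holds for every $k$-subset $K$ of the $n-1>k$ clients other than $j$. Therefore $\rho_{ij}=\ell/k>0$ for all $i\ne j$. ∎

**Theorem 3.** There is an absolute constant $C$ such that (1) holds for all $s,b\ge1$, all $d$ and all $k\ge h^C$.

*Proof.* Theorem 2(a) covers $d<h$. Theorems 1 and 2(b) cover $h\le d\le d_1$, since $d_1<h^2$. The middle expression in (1) can be written as

$$
h+\left\lceil \frac{m(h-1)}{d-h+1}\right\rceil,
$$

which equals $h+1$ for $d\ge d_1$. For $d_1<d\le k+h-2$, Alg. 1 with degree $d_1$ attains this value, and Theorem 2(c) excludes a smaller one.

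Finally, let $d\ge k+h-1$. Take $r=h$ and $\ell=k$. Each owner encodes its own $k$ sub-blocks with an $[n,k]$ MDS code and gives one symbol to each client, who keeps the symbols of different owners separate. For an honest owner, at most $b$ symbols are wrong and at most $s$ are missing. The minimum distance $h+1$ suffices to decode. Optimality follows from Theorem 2(c). ∎

**Remark 1.** Alg. 1 is also optimal in traffic and sparsity. Its traffic meets Theorem 2(a). By (5), each column of $G$ has at least $h+1$ nonzero entries. The counting argument of [5] then shows that the weight is at least $k(h+1)/n$, which exceeds $h$ when $k>hr$.

The homogeneous schemes in [1, 4, 5] combine whole blocks, so they have $\ell=1$. For such schemes, additional trusted neighbors do not help. Our proof uses a decomposition into kernels and petals, as in the sunflower lemma [17].

**Theorem 4.** Fix $s,b\ge1$ and let $k$ be sufficiently large. Among $(s,b)$-resilient schemes with $\ell=1$ and unrestricted trust degree, the minimum number of passive clients is $s+2b(s+2b)$.

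*Proof.* Alg. 1 with $d=h$ has $\ell=1$ and $r=s+mh$. Suppose that a scheme has $\ell=1$ and $r<s+mh$. Now $E(B,S)$ consists of the vectors supported on $N_B\cup S$. Taking $S$ outside $N_B$ as far as possible in (3) gives

$$
|N_B|<m(h+1)\quad\text{for every set $B$ of $m$ active clients.} \tag{6}
$$

Moreover, for every active $j$ and every set $B$ of at most $m$ other clients,

$$
|N_j\setminus N_B|>h-|B|. \tag{7}
$$

Otherwise we could divide $N_j\setminus N_B$ between a straggler set and further members of $B$, making $j$ a straggler if necessary. Column $j$ would then violate (2).

Choose active clients one at a time for as long as some $N_j$ adds at least $h+1$ new elements to the union. By (6), this stops after fewer than $m$ steps, with a union $Z$ of size less than $m(h+1)$. For each active $j$, define the kernel $K_j=N_j\cap Z$ and the petal $P_j=N_j\setminus Z$. Then $|P_j|\le h$, and $K_j\ne\emptyset$ by (7).

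Call $j$ *typical* if more than $mh$ active clients have kernel $K_j$. All but at most $mh\,2^{m(h+1)}$ active clients are typical. Applying (7) to two clients with the same kernel shows that their petals are disjoint and have size exactly $h$.

The union $Z'$ of the typical kernels has fewer than $m$ elements. Otherwise, choose $m$ typical kernels, with repetition allowed, whose union has at least $m$ elements. Each has more than $mh$ pairwise disjoint petals, so we can greedily choose representatives with disjoint petals. These $m$ clients violate (6).

For typical $j$, call a pair in $K_j\times P_j$ *private* if it lies in $K_w\times P_w$ for no other typical $w$. Since $1\le|K_j|<m<h$, the set $K_j\times P_j$ splits into $h$ matchings, each covering $K_j$. Suppose that one of them has no private pair. Choosing another client for each of its pairs gives at most $|K_j|$ clients that cover $K_j$ and $|K_j|$ elements of $P_j$. This violates (7).

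Every typical client thus has at least $h$ private pairs. There are at most $|Z'|\,n$ pairs in all, so

$$
h\left(k-mh\,2^{m(h+1)}\right)\le (m-1)(k+s+mh).
$$

Since $h>m-1$, this fails for large $k$. ∎

**Remark 2.** Suppose that the server learns who is malicious, for instance from fingerprints as discussed in [8], but the data is not encoded again. The decoding condition is then (2) with $m=b$. Our proofs use only $s,m\ge1$ and $h\ge3$. Hence the theorems hold in this setting with $2b$ replaced by $b$, provided that $s+b\ge3$.

**Remark 3.** The lower bounds concern linear schemes with one round of direct D2D transmissions. They do not cover nonlinear schemes or interactive agreement among clients. The decoder of Lemma 1 solves $O(n^b)$ linear systems and assumes exact arithmetic.

## 5. Numerical Evaluation

**Existing schemes.** In an MDS scheme with $\ell=1$, every block appears at $r+1$ or more clients. One equivocating owner and one straggler therefore leave at most $k-2$ usable results for $k-1$ honest unknowns. The codes of [1, 4, 5] are thus not $(1,1)$-resilient for any number of passive clients. In comparison, Example 1 uses three trusted neighbors and seven passive clients. By Theorem 2(b), seven is optimal at this degree for every $k\ge14$, including the values $k=18$ and $k=28$ evaluated in [1].

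**Effect of the trust degree.** Table 1 evaluates Theorems 3 and 4. In the last row, one neighbor beyond the minimum saves 70 passive clients, and doubling the degree saves 131.

**Table 1.** Minimum number of passive clients for large $k$.

| $(s,b)$ | Whole blocks, any $d\ge h$ | $d=h$ | $d=h+1$ | $d=2h$ | $d=d_1$ | Trusted encoder [6] |
|---|---|---|---|---|---|---|
| $(1,1)$ | 7 | 7 | 5 | 4 | 4 | 3 |
| $(2,1)$ | 10 | 10 | 7 | 6 | 5 | 4 |
| $(2,2)$ | 26 | 26 | 16 | 9 | 7 | 6 |
| $(5,5)$ | 155 | 155 | 85 | 24 | 16 | 15 |
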